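# Separating the exact subgraph hierarchy and its vertex-transitive variant from the Sherali–Adams and Lasserre hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact subgraph hierarchy (ESH) and its vertex-transitive variant (VTESH) tighten the Lovász theta function $\vartheta$ without enlarging the matrix variable. Gaar and Pucher showed that the ESH stagnates on Paley graphs and asked how the VTESH compares with other hierarchies.

We show that, in the worst case, linearly many levels cannot replace a constant level of these other hierarchies. For every $\varepsilon>0$ we construct arbitrarily large vertex-transitive graphs of bounded degree on which the ESH, the VTESH and the semidefinite Lovász–Schrijver hierarchy equal $\vartheta$ up to level $\gamma n$, where $n$ is the order. On the same graphs, the third Lasserre level gives at most $\varepsilon\vartheta$, and so does a constant level of the block-diagonal hierarchy and of the linear Sherali–Adams hierarchy.

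Without vertex-transitivity we obtain the largest possible gap. On a second bounded-degree family, the ESH and the Lovász–Schrijver hierarchy give at least $(1/2-\varepsilon)n$ up to level $\gamma n$, while a constant Sherali–Adams level gives at most $\varepsilon n$. The degrees, the constant levels and $\gamma>0$ depend on $\varepsilon$.

## 1 Introduction

The stability number $\alpha(G)$ is the largest number of pairwise non-adjacent vertices of a graph $G$. Its best-known tractable upper bound is the Lovász theta function $\vartheta(G)$. Stronger bounds come from the hierarchies of Sherali and Adams [24], Lovász and Schrijver [17] and Lasserre [15], and from the block-diagonal hierarchy of Gvozdenović, Laurent and Vallentin [11]. Inclusions between them were proved in [16, 11].

The exact subgraph hierarchy (ESH) of Adams, Anjos, Rendl and Wiegele [1] adds no higher moments. It keeps the matrix of order $n+1$ that defines $\vartheta(G)$ and requires this matrix to be exact on every subgraph of order $k$. Gaar and Pucher [9] proved that on the Paley graph of order $q$ this gains nothing for $k\le(\sqrt q+3)/2$. They therefore introduced the vertex-transitive ESH (VTESH), which first fixes one vertex.

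In their computations the VTESH improved on the ESH, but remained behind the block-diagonal hierarchy. They asked whether higher levels or further refinements could close this gap, and proposed to study other vertex-transitive graphs. The underlying question is whether exactness on large subgraphs can substitute for moments of higher order.

Several lower bounds are known, most of them stated for vertex cover. Schoenebeck, Trevisan and Tulsiani obtained the integrality gap $2-\varepsilon$ for linearly many rounds of the linear Lovász–Schrijver hierarchy [21], and $7/6-\varepsilon$ for the semidefinite one [22]. The latter instances are also hard for the Lasserre hierarchy [20]. Georgiou, Magen, Pitassi and Tourlakis [10] obtained $2-o(1)$ for $\Omega(\sqrt{\log n/\log\log n})$ semidefinite rounds.

The closest separations that we know concern other problems. Barak et al. [4] showed that a constant Lasserre level solves unique games instances that withstand a growing, subpolynomial number of levels of weaker semidefinite hierarchies. Hopkins, Schramm and Trevisan [13] showed for Max-Cut that $n^{\delta}$ Sherali–Adams levels beat linearly many rounds of the linear Lovász–Schrijver hierarchy.

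**Contribution and outline** We prove two separations between a constant level and a linear level. Write $z_k$, $z'_k$, $\mathrm{ls}_k$, $\mathrm{sa}_k$, $\mathrm{bd}_k$ and $\mathrm{las}_k$ for level $k$ of the ESH, the VTESH, and the semidefinite Lovász–Schrijver, Sherali–Adams, block-diagonal and Lasserre hierarchies. For every $\varepsilon>0$, Theorem 10 gives constants $\gamma>0$ and $C$ and an infinite family of vertex-transitive graphs of bounded degree with
$$z_k=z'_k=\mathrm{ls}_k=\vartheta\quad(k\le\gamma n),\qquad \mathrm{las}_3\le\varepsilon\vartheta,\qquad \mathrm{bd}_C\le\mathrm{sa}_C\le\varepsilon\vartheta .$$
Thus a linear program of polynomial size beats the VTESH at a linear level by any prescribed factor. The same theorem treats a natural refinement: for fixed $r$, Lasserre level $r$ with exactness on all subgraphs of order $\gamma n$ can be arbitrarily weaker than level $2r+1$.

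Theorem 16 gives a second infinite bounded-degree family, not claimed to be vertex-transitive, with
$$z_k,\ \mathrm{ls}_k\ge(\tfrac12-\varepsilon)n\quad(k\le\gamma n),\qquad \mathrm{bd}_C\le \mathrm{sa}_C\le\varepsilon n .$$
The constant $1/2$ is optimal. Both families are constructed for this purpose, and we make no claim about Paley graphs.

The main idea is to hide a counting contradiction from all low moments. We start from an allocation problem that is solvable on every small set but not globally. We split each decision into shares, so that any $t$ shares have a distribution that does not depend on the decision. Different subgraphs may then use incompatible allocations and still produce the same low moments.

The sharing uses ideas of Shamir [23], of Ben-Or, Goldwasser and Wigderson [5], and of Ishai, Kushilevitz, Ostrovsky and Sahai [14]. The first family is a conflict graph in the sense of [7]. The second builds on the recent proof by OpenAI [19] that vertex cover is NP-hard to approximate within any fixed factor below two. From that paper we take the compatibility norm, the graph of weight tables, and the extraction of labels from derivatives of an odd Lipschitz function. Its reduction has polynomial size, whereas we need linear size and a soundness proof valid for Sherali–Adams solutions. We obtain both from random walks, as in Dinur's powering [6], observed at times chosen by Ramsey's theorem.

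Section 2 collects the background. Section 3 develops the hiding construction, and Sections 4 and 5 prove the two separations. Section 6 lists open questions.

**Notation and terminology** We write $[d]=\{1,\dots,d\}$, and $N(U)$ for the set of neighbors of $U$. The function $x_v$ indicates whether a stable set contains $v$, and $x^S=\prod_{v\in S}x_v$. A quantity is *bounded* if it has an upper bound that does not depend on the member of the graph family under consideration.

## 2 Theoretical background

### 2.1 The hierarchies

Let $\mathcal P_j$ be the space of functions on the stable sets of $G$ spanned by the $x^S$ with $|S|\le j$. Those with $S$ stable form a basis. Each of the following bounds is the maximum of $\sum_vL(x_v)$ over the linear functionals $L$ with $L(1)=1$ that satisfy the stated condition.

- $\mathrm{sa}_k$: $L$ is defined on $\mathcal P_k$, and $L(g)\ge0$ for every nonnegative $g$ that depends on at most $k$ vertices. Equivalently, $L$ gives consistent distributions on the stable sets of all induced subgraphs of order at most $k$. Up to a shift of the level, this is the Sherali–Adams bound.
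- $\mathrm{bd}_k$: $L$ is defined on $\mathcal P_{k+1}$, and $L(gf^2)\ge0$ for all $f\in\mathcal P_1$ and all nonnegative $g$ that depend on at most $k-1$ vertices.
- $\mathrm{las}_r$: $L$ is defined on $\mathcal P_{2r}$, and $L(f^2)\ge0$ for all $f\in\mathcal P_r$.
- $\mathrm{las}_{r,k}$: $L$ is feasible for $\mathrm{las}_r$, and every induced subgraph of order at most $k$ has a random stable set whose moments up to degree $2r$ agree with $L$.

Then $\vartheta=\mathrm{las}_1$, $z_k=\mathrm{las}_{1,k}$ and $\alpha\le\mathrm{bd}_k\le\mathrm{sa}_k$. For vertex-transitive $G$, let $G^L$ arise by deleting one vertex and its neighbors. The VTESH is $z'_k(G)=1+z_k(G^L)$, and $z'_k\le z_k$ by [9].

Let $\mathrm{TH}(G)$ be the set of vectors $(L(x_v))_v$ with $L$ feasible for $\mathrm{las}_1$. For convex $P\subseteq[0,1]^n$, a vector $x$ lies in $N_+(P)$ if there is $X\succeq0$ with $Xe_0=\operatorname{diag}X=(1,x)$ such that all $Xe_v$ and $X(e_0-e_v)$ lie in the cone generated by $\{1\}\times P$. We let $\mathrm{ls}_k$ be the maximum of $\sum_vx_v$ over $N_+^k(\mathrm{TH}(G))$. Starting from the edge relaxation would only weaken this bound.

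Partitioning the vertices into sets of size at most $k$, and covering them by a maximal matching and single vertices, gives the following limits on any separation.

**Observation 1.** *For $k\ge1$, every graph satisfies $z_k\le\lceil n/k\rceil\alpha$ and $\vartheta\le(n+\alpha)/2$.*

### 2.2 Expanders

We use two standard facts [12]. First, suppose that the nontrivial eigenvalues of the transition matrix of a regular graph have absolute value at most $\lambda$. Then a random directed edge $(\omega,\omega')$ satisfies
$$\mathbb E[a(\omega)a'(\omega')]\le\mathbb Ea\,\mathbb Ea'+\lambda\sqrt{\mathbb Ea^2\,\mathbb Ea'^2}\tag{1}$$
for all real functions $a,a'$. Second, for every $\lambda>0$ there is $q$ such that every finite nonempty set carries a $q$-regular multigraph, with loops allowed, that has this eigenvalue bound.

Let $B$ be a bipartite graph between a set $W$ of *sites* of degree $\Delta$ and a set $R$ of *resources* of degree $D$. We call $B$ an *$(h,m)$-expander* if $|N(U)|\ge(h+1)|U|$ for all $U\subseteq W$ with $|U|\le m$.

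**Lemma 2.** *There are infinite families of $(h,m)$-expanders, with $\Delta,D,h$ fixed and $m=\Omega(|W|)$, of the following two kinds.*

*(a) The degree $\Delta=D$ is arbitrarily large, $h=\lfloor\Delta/5\rfloor-1$, and the automorphisms preserving $W$ are transitive on $W$.*

*(b) The numbers $D\ge2$ and $\kappa\in(0,1)$ are prescribed, and $h\ge(1-\kappa)\Delta$.*

*Proof.* For arbitrarily large $q_0$ there are infinitely many $q_0$-regular Cayley graphs $H$ with $\lambda\le2/\sqrt{q_0}$ [18].

For (a), take the bipartite double cover of $H$. Tanner's inequality [25] gives
$$|N(U)|\ge\frac{\Delta^2|U|}{4\Delta+\Delta^2|U|/|W|},$$
which is at least $\Delta|U|/5$ if $|U|\le|W|/\Delta$.

For (b), let $W=V(H)\times[D]$. The resources are the walks $(v_1,\dots,v_D)$ in $H$, each joined to its $D$ sites $(v_i,i)$. Thus $\Delta=q_0^{D-1}$. Subtracting the walks that meet $U$ in two layers, and applying (1) to powers of $H$, gives
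$$|N(U)|\ge\Delta|U|\bigl(1-\lambda D-|U|/|V(H)|\bigr).$$
For large $q_0$ and $|U|\le\kappa|V(H)|/4$, this is at least $(\lceil(1-\kappa)\Delta\rceil+1)|U|$. ∎

### 2.3 Two combinatorial tools

We use the Loomis–Whitney inequality in the following form [8]. If $C_1,\dots,C_d$ are events in a product of $d$ probability spaces, and $C_j$ does not depend on coordinate $j$, then
$$\Pr[C_1\cap\dots\cap C_d]^{d-1}\le\textstyle\prod_j\Pr[C_j].\tag{2}$$

The next lemma is a known consequence of Ramsey's theorem. Our use of it was suggested by the Ramsey argument for thresholds in [3].

**Lemma 3.** *For all $N$ and $\eta>0$ there are $\Lambda$ and random integers $1\le\tau_1<\dots<\tau_N\le\Lambda$, with rational probabilities, such that any two subsequences of equal length have laws at total variation distance at most $\eta$.*

*Proof.* For each pair $I,I'\subseteq[N]$ of equal size, let $g_{I,I'}$ map the subsets of $[\Lambda]$ to $[0,1]$. If $\Lambda$ is large in terms of $N$ and $\eta$, Ramsey's theorem gives an $N$-set $\tau$ on which all these functions are nearly constant on the subsets of each size. In particular we can achieve
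$$\textstyle\sum_{I,I'}\bigl(g_{I,I'}(\tau_I)-g_{I,I'}(\tau_{I'})\bigr)\le\eta/2 .$$
By the minimax theorem, one law of $\tau$ achieves this bound in expectation for all choices of the functions. For this law the total variation distances sum to at most $\eta/2$. A small perturbation makes it rational. ∎

## 3 Hiding an allocation from the low moments

Fix an $(h,m)$-expander $B$ with $1\le h<\Delta$. We would like every site to own exactly $h$ of its resources, with no resource owned twice. This is impossible if $h|W|>|R|$, although it is possible for any $m$ sites.

Fix $t\ge1$, let $s=2t+1$, and let $p>\max\{\Delta,2t+2\}$ be prime. The elements of $J=\mathbb F_p\setminus\{0\}$ are called *parties*.

### 3.1 Views

A *sharing* of $e\in R$ is a polynomial $P_e$ of degree at most $t$ with coefficients in $\mathbb F_p^{N(e)}$. The value $P_e(j)$ is the *share* of party $j$. A site $w$ *owns* $e$ if $P_e(0)$ is the unit vector of $w$.

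A tuple $P=(P_e)_{e\in N(w)}$ is *valid at $w$* if every $P_e(0)$ is zero or a unit vector, and $w$ owns exactly $h$ resources. The values $P(j)$ lie in $A_w=\prod_{e\in N(w)}\mathbb F_p^{N(e)}$.

For an $s$-set $T\subseteq J$, let $\Gamma_{w,T}$ be the $\mathbb F_p$-vector space generated by the symbols $[j,a]$ with $j\in T$ and $a\in A_w$, subject to
$$\textstyle\sum_{j\in T}[j,P(j)]=0\qquad\text{for all $P$ valid at $w$.}$$
A *certificate* for a valid $P$ consists of one $T\times T'$ matrix over $\Gamma_{w,T}$ for each ordered pair $(T,T')$ of $s$-subsets of $J$. Row $j$ must sum to $[j,P(j)]$, and every column must sum to zero.

A *view at $(w,j)$* consists of an *input* $a\in A_w$ and of values for the entries in row $j$ and column $j$ of all these matrices, wherever such a row or column exists. Each of its rows must sum to $[j,a]$ and each of its columns to zero.

Two views are *inconsistent* if they have the same site and differ in a common entry, or if they have the same party and differ in the share of a common resource. Otherwise they are *consistent*.

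We first show that enough consistent views force validity.

**Lemma 4.** *Let $T,T'$ be $s$-sets, and let a view at $(w,j)$ with input $a_j$ be given for each $j\in T\cup T'$. If every view of $T$ is consistent with every view of $T'$, then there is a valid $P$ with $a_j=P(j)$ for all $j\in T$.*

*Proof.* Summing the $T\times T'$ matrix by rows and by columns gives $\sum_{j\in T}[j,a_j]=0$. Hence, whenever functions $g_j:A_w\to\mathbb F_p$ satisfy $\sum_{j\in T}g_j(P(j))=0$ for all valid $P$, they also satisfy $\sum_{j\in T}g_j(a_j)=0$.

Apply this first to the linear equations that characterize the values of polynomials of degree at most $t$. We obtain $a_j=P(j)$ for some $P$ of degree at most $t$.

Since $p>\Delta$, validity of $P$ is equivalent to the following equations in $y=P(0)$:
$$y_{e,u}^2=y_{e,u},\qquad y_{e,u}y_{e,u'}=0\ \ (u\ne u'),\qquad\textstyle\sum_ey_{e,w}=h .$$
Write one of them as $g(y)=0$. The polynomial $g\circ P$ has degree at most $2t<s$. So $g(P(0))=\sum_{j\in T}\lambda_jg(P(j))$, with Lagrange coefficients $\lambda_j$ that depend only on $T$. The choice $g_j=\lambda_jg$ now shows that $g(P(0))=0$. ∎

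In contrast, a few views reveal nothing beyond their inputs.

**Lemma 5.** *Let $K\subseteq J$ with $|K|\le t$, and let $P$ be valid at $w$. For a uniformly random certificate, the views of $K$ are uniformly distributed over all pairwise consistent families with inputs $(P(j))_{j\in K}$.*

*Proof.* Fix such a family and one pair $(T,T')$. The undetermined entries form the nonempty block $(T\setminus K)\times(T'\setminus K)$. Its row sums and column sums are prescribed, and their totals agree because $\sum_{j\in T}[j,P(j)]=0$. All entries outside one row and one column of the block can be chosen freely, and they determine the others. So every family has the same positive number of completions. ∎

We call the uniform choice in Lemma 5 the *simulation* at $w$. By interpolation, any inputs for $K$ come from some valid $P$. Hence the simulation is defined for all inputs, and it restricts to the simulation for each subset of $K$.

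### 3.2 Runs and their extensions

A *run* $\pi$ on $U\subseteq W$ consists of sharings of all resources in $N(U)$ and of certificates at all sites in $U$. The sharings must be valid at every site in $U$, and no site outside $U$ may own a resource.

For $|K|\le t$, define a distribution $\mu^\pi_K$ on the views at $W\times K$ as follows. Keep the data of $\pi$. Choose the shares of $K$ for all other resources independently and uniformly. Then use independent simulations at the sites outside $U$. The resulting views are pairwise consistent, and these distributions are compatible with restriction of $K$.

To extend runs we use a closure argument of the kind in [2]. Put $\psi(U)=|N(U)|-h|U|$, so that $\psi(U)\ge|U|$ whenever $|U|\le m$. Call $U$ *closed* if $|U|\le m$ and $U$ minimizes $\psi$ among its supersets of size at most $m$. Its *slack* is $m-\psi(U)$. The empty set is closed and has slack $m$.

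**Lemma 6.** *Let $\pi$ be a run on a closed set $U$.*

*(a) If $U\subseteq U'$ and $|U'|\le m$, then $\pi$ has a random extension to a run $\pi'$ on $U'$ with $\mathbb E\,\mu^{\pi'}_K=\mu^\pi_K$ for all $|K|\le t$.*

*(b) If $Y\subseteq W$ and $U$ has slack at least $\Delta|Y|$, then $U\cup Y$ lies in a closed set whose slack is smaller by at most $\Delta|Y|$.*

*Proof.* (a) Closedness gives $|N(Y)\setminus N(U)|\ge h|Y|$ for all $Y\subseteq U'\setminus U$. By Hall's theorem we can give each new site $h$ new resources of its own. The other new resources receive no owner. Choose independent uniform sharings with these constant terms, and then independent uniform certificates at the new sites. Any $t$ shares of a new resource are independent and uniform, whatever its constant term. The claim follows from Lemma 5.

(b) We have $|U\cup Y|\le\psi(U)+|Y|\le m$ and $\psi(U\cup Y)\le\psi(U)+\Delta|Y|$. Take a superset of $U\cup Y$ of size at most $m$ that minimizes $\psi$. ∎

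### 3.3 Feasible solutions at linear levels

A *representation of width $b$* of a graph $G$ assigns to each vertex $v$ a $0/1$-valued function $\varphi_v$ of the views at $U_v\times K_v$, where $|U_v|,|K_v|\le b$. We require that $\varphi_u\varphi_v=0$ on pairwise consistent families of views whenever $uv$ is an edge.

Suppose that $t\ge2rb$. For a run $\pi$ and $|S|\le2r$, let $L^\pi(x^S)$ be the expectation of $\varphi_S=\prod_{v\in S}\varphi_v$ under $\mu_K^\pi$, where $K=\bigcup_{v\in S}K_v$. This is zero unless $S$ is stable, so $L^\pi$ is a functional on $\mathcal P_{2r}$.

**Proposition 7.** *Let $G$ have a representation of width $b$, and let $r\ge1$ and $t\ge2rb$. Let $\pi$ be a run on a closed set $U$ of slack at least $(k+r)b\Delta$. Then $L^\pi$ is feasible for $\mathrm{las}_{r,k}$, and $x^\pi=(L^\pi(x_v))_v$ lies in $N_+^k(\mathrm{TH}(G))$.*

*Proof.* *Exactness.* Let $I$ be a set of at most $k$ vertices. Extend $\pi$ to $U\cup\bigcup_{v\in I}U_v$ by Lemma 6(a). The extension determines $\varphi_v$ for all $v\in I$. This gives a random stable subset of $I$ with the required moments.

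*Positive semidefiniteness.* All matrices below are indexed by vertex sets $S,S'$ of size at most $r$. For $Y\subseteq W\setminus U$, define $C_Y(S,S')$ like $L^\pi(x^Sx^{S'})$, with one change. At every site outside $U\cup Y$, use two independent simulations with the same inputs, one for $\varphi_S$ and one for $\varphi_{S'}$.

Whether a site lies in $Y$ matters only if both factors depend on it. Put
$$D_Y=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}C_{Y'} .$$
Then $D_Y=0$ for $|Y|>rb$. By Möbius inversion, the moment matrix $C_{W\setminus U}$ equals $\sum_YD_Y$.

Let $|Y|\le rb$. Extend $\pi$ to $U\cup Y$ as in Lemma 6(a), and choose uniform sharings of all remaining resources. Given these data, let $\bar\varphi_S$ be the expectation of $\varphi_S$ over the simulations at the other sites.

For $w\in Y$, let $E_w$ average over the certificate at $w$. Given the sharings, the certificates are independent, so the $E_w$ are commuting orthogonal projections. Each matrix entry involves at most $t$ parties. Lemma 5 and the uniformity of their shares therefore give
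$$C_{Y'}(S,S')=\Bigl\langle\bar\varphi_S,\prod_{w\in Y\setminus Y'}E_w\,\bar\varphi_{S'}\Bigr\rangle\qquad(Y'\subseteq Y).$$
Hence $D_Y$ is the Gram matrix of the functions $\prod_{w\in Y}(1-E_w)\bar\varphi_S$, and the moment matrix is positive semidefinite.

*The operator $N_+$.* We use induction on $k$. The case $k=0$ has just been proved. Let $k\ge1$, and let $X$ be the moment matrix of $L^\pi$ on $\mathcal P_1$.

For a vertex $v$, Lemma 6 gives a random extension $\pi'$ to a closed set that contains $U_v$ and has slack at least $(k-1+r)b\Delta$. Since $\pi'$ determines $\varphi_v$,
$$Xe_v=\mathbb E\bigl[\varphi_v\,(1,x^{\pi'})\bigr],\qquad X(e_0-e_v)=\mathbb E\bigl[(1-\varphi_v)(1,x^{\pi'})\bigr].$$
By induction, every $x^{\pi'}$ lies in $N_+^{k-1}(\mathrm{TH}(G))$. ∎

## 4 Exact stagnation on vertex-transitive graphs

### 4.1 The graphs

Fix $r\ge1$, let $t=2r$, and take $B$ from Lemma 2(a). The vertices of $G$ are all views, and two views are adjacent if they are inconsistent.

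For fixed $r$, $\Delta$ and $p$, the degrees are bounded and $n=\Theta(|W|)$. The views at each $(w,j)$ form a clique, so $\vartheta(G)\le|W||J|$.

**Lemma 8.** *The graph $G$ is vertex-transitive.*

*Proof.* Automorphisms of $B$ preserving $W$ act on $G$ and move any site to any other. For $c\in J$, the map $j\mapsto cj$ acts on $G$, because rescaling the argument of a sharing preserves validity. This moves any party to any other.

Next, choose sharings $Q_e$ with $Q_e(0)=0$ for all $e$. Adding them preserves validity, so $[j,a]\mapsto[j,a+Q(j)]$ defines a linear automorphism of each $\Gamma_{w,T}$. Shifting all inputs and applying these maps to all entries is an automorphism of $G$. It can move any input at $(w,j)$ to any other.

Finally, two views at $(w,j)$ with the same input differ by rows and columns of sum zero. As in the proof of Lemma 5, these extend to matrices in which all rows and columns sum to zero. Adding those matrices at the site $w$ is an automorphism that maps the first view to the second. ∎

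### 4.2 The bound at a constant level

**Lemma 9.** *Let $\varepsilon>0$. If $\Delta$ and $p$ are large enough in terms of $r$ and $\varepsilon$, then $\mathrm{las}_{t+1}(G)$ and $\mathrm{sa}_C(G)$ are at most $\varepsilon|W||J|$, where $C$ depends only on $r$, $\Delta$ and $p$.*

*Proof.* Let $L$ be feasible for either bound. We use $L(f^2)\ge0$ only for $f\in\mathcal P_{t+1}$ depending on a bounded number of vertices, which covers both cases. If such an $f$ is $0/1$-valued, then $0\le L(f)\le1$.

Let $X_{w,j}$ be the sum of the $x_v$ over all views at $(w,j)$. Fix distinct parties $j_1,\dots,j_{2t+2}$. Let $O_{w,e}\in\mathcal P_{t+1}$ indicate that the stable set contains views at $(w,j_1),\dots,(w,j_{t+1})$ and that, by interpolation of their shares, $w$ owns $e$. Put $Y_w=\prod_{i>t+1}X_{w,j_i}$. Lemma 4, with $T=T'=\{j_1,\dots,j_s\}$, gives
$$\sum_{e\in N(w)}O_{w,e}Y_w=h\prod_{i=1}^{2t+2}X_{w,j_i}.$$

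Consistent views of one party have the same share of $e$. Hence $\sum_{w\in N(e)}O_{w,e}$ is $0/1$-valued, and $\sum_{w,e}L(O_{w,e})\le|R|=|W|$. The Cauchy–Schwarz inequality gives $L(O_{w,e}Y_w)\le L(O_{w,e})^{1/2}$. Summing over the $\Delta|W|$ edges of $B$, we obtain
$$\frac1{|W|}\sum_wL\Bigl(\prod_iX_{w,j_i}\Bigr)\le\frac{\sqrt\Delta}h .$$

Now expand the $(2t+2)$-th power of $Z_w=|J|^{-1}\sum_jX_{w,j}$. A term with a repeated party has value at most $1$, again by Cauchy–Schwarz. Therefore
$$\frac1{|W|}\sum_wL(Z_w^{2t+2})\le\frac{\sqrt\Delta}h+\frac{(2t+2)^2}{p-1}\le\Bigl(\frac\varepsilon2\Bigr)^{2t+2}$$
for large $\Delta$ and $p$.

The polynomial $\varepsilon/2-z+(2/\varepsilon)^{2t+1}z^{2t+2}$ is nonnegative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $t+1$. Substituting $Z_w$ shows that the average of $L(Z_w)$ is at most $\varepsilon$. ∎

We can now state the first main result.

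**Theorem 10.** *For all $\varepsilon>0$ and $r\ge1$ there are constants $\gamma>0$ and $C$ and an infinite family of vertex-transitive graphs of bounded degree with the following properties. Every member $G$ of order $n$ satisfies*
$$z_k(G)=z'_k(G)=\mathrm{ls}_k(G)=\mathrm{las}_{r,k}(G)=\vartheta(G)\qquad\text{for all }k\le\gamma n,$$
*whereas*
$$\mathrm{las}_{2r+1}(G)\le\varepsilon\vartheta(G)\qquad\text{and}\qquad\mathrm{bd}_C(G)\le\mathrm{sa}_C(G)\le\varepsilon\vartheta(G).$$

*Proof.* The indicators of the individual views form a representation of width $1$. Every run $\pi$ has $\sum_vx^\pi_v=|W||J|$. Since $m=\Omega(n)$, there is $\gamma>0$ such that $(\gamma n+r+1)\Delta\le m$ for all large members of the family. Proposition 7 for the empty run then gives
$$\mathrm{las}_{r,k}=z_k=\mathrm{ls}_k=\vartheta=|W||J| .$$

For the VTESH, Lemma 6 gives a run $\pi$ on a nonempty closed set of slack at least $m-\Delta$. A view $v$ of this run has $x_v^\pi=1$, and its neighbors have value $0$. By Lemma 8 we may use $v$ to define $G^L$. Restricting $L^\pi$ to $G^L$ gives $z_k(G^L)\ge|W||J|-1$, so $z'_k=\vartheta$.

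The upper bounds are Lemma 9. ∎

By Observation 1, such stagnation cannot last beyond level $O(\varepsilon n)$.

## 5 The largest possible gap

### 5.1 The graphs

Fix $\varepsilon\in(0,1/2)$ and $r\ge1$. We choose constants in the following order.

1. Put $c=\varepsilon^3/512$. For even $d$, let $\theta=\varepsilon\sqrt d/8$, and let $\Xi$ be the set of midpoints of the $d$ equal subintervals of $[-1,1]$. Choose $d$ so large that $\theta\ge2$, that $cd/8>512/c^3+1$, and that independent uniform $\xi_j\in\Xi$ satisfy
$$\Pr\bigl[|\xi_1+\dots+\xi_d|\le2\theta\bigr]\le\varepsilon/2.\tag{3}$$
This is possible by the central limit theorem.
2. Put $M=8d/c$, $\beta=\frac12\bigl(c/(8M)\bigr)^{d-1}$ and $\ell=\lceil(2dM/\beta)^2\rceil$. Take $\Lambda$ and $\tau$ from Lemma 3, with $N=2d\ell$ and accuracy $1/\ell$. Split $[N]$ into consecutive intervals $I_1,\dots,I_{2d}$ of length $\ell$.
3. Put $\eta=\beta/(12M^2)$ and $\delta=\frac\beta{4M}\bigl(\frac\eta{3M}\bigr)^3$, so that $\delta\le\eta$. Choose $q$ such that every finite nonempty set carries a $q$-regular multigraph with eigenvalue bound $\delta$.
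4. Put $b=2d(3q)^{3\Lambda+1}$, $t=2rb$ and $s=2t+1$.
5. Take $B$ from Lemma 2(b), and then $p$ as in Section 3, such that
$$\kappa+\frac1D+\frac{s^2}{p-1}<\delta^{s^2}.\tag{4}$$

**Tests.** We have a variable $(w,j)$ whose values are the views at $(w,j)$, and a variable $(e,j)$ whose values are the possible shares of $e$. A *test* is a tuple $\omega=(w,e,i,j)$ with $e\in N(w)$ and $i,j\in J$. Its variables are
$$\nu_1(\omega)=(w,j),\qquad\nu_2(\omega)=(w,i),\qquad\nu_3(\omega)=(e,i).$$
An assignment *passes* $\omega$ if two conditions hold. First, the two views are consistent. Second, the share of $e$ in the view at $(w,i)$ is the value of $(e,i)$.

**Walks.** For $a\in[3]$, form a graph $H_a$ on the tests by placing an expander from step 3 on each fiber of $\nu_a$. A *walk* $\omega_0,\dots,\omega_{3\Lambda}$ uses edges of $H_1,H_2,H_3$ in cyclic order. Walks are counted with edge multiplicities.

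A *label* of $\omega$ is an assignment to the variables of all tests within distance $3\Lambda$ of $\omega$ in $H_1\cup H_2\cup H_3$ that passes all these tests. Thus a label of any test on a walk assigns all variables of that walk. Let $Q$ be a constant bounding the number of labels, and number the labels of each test by distinct elements of $[Q]$.

**The norm.** Following [19], consider real vectors with coordinates $(j,\omega,\sigma)$, where $j\in[d]$ and $\sigma$ is a label of $\omega$. The coordinates with given $(j,\omega)$ form a *block*. A *selection* is a set of coordinates, at most one per block, whose labels agree on common variables. Let $\|z\|$ be the largest absolute value of the sum of $z$ over a selection.

Given a walk, times $u\in[\Lambda]^d$ and a table $f\in[-1,1]^{d\times Q}$, let $z(u,f)$ have the entry $f_{j,\sigma}$ at $(j,\omega_{3u_j},\sigma)$ and vanish outside these $d$ blocks.

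**Vertices and edges.** Let $\mathcal T$ be a multiset whose uniform distribution is the law of $(\tau_{i_1},\dots,\tau_{i_d})$, where the $i_j\in I_j$ are independent and uniform. A vertex $v$ of $G$ consists of a walk, an element $u$ of $\mathcal T$ and a table $f\in\Xi^{d\times Q}$. Write $z_v=z(u,f)$. Distinct vertices $v,v'$ are adjacent if they have a block in common and $\|z_v+z_{v'}\|\le2\theta$.

Each block belongs to a bounded number of vertices. So $G$ has bounded degree, and $n=\Theta(|W|)$.

### 5.2 The bounds at linear levels

**Lemma 11.** *There is $\gamma>0$ such that, for large $n$ and all $k\le\gamma n$, both $\mathrm{las}_{r,k}(G)$ and $\mathrm{ls}_k(G)$ are at least $(1/2-\varepsilon)n$. Moreover, at most $\varepsilon n/2$ vertices satisfy $\|z_v\|\le2\theta$.*

*Proof.* The labels in the blocks of $v$ involve at most $b$ sites and $b$ parties. Pairwise consistent views of these pass all relevant tests, if each variable $(e,i)$ is read off from the views. So they define a selection with one coordinate in each block of $v$.

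Let $\varphi_v=1$ exactly when the views are pairwise consistent and the sum of $z_v$ over this selection exceeds $\theta$. On consistent views, $\varphi_v=\varphi_{v'}=1$ implies $\|z_v+z_{v'}\|>2\theta$. Hence we have a representation of width $b$.

For fixed views, walk and times, and a uniform table, the sum in question is distributed as in (3). This proves the second claim. By symmetry, it also shows that the average of $\varphi_v$ is at least $1/2-\varepsilon/4$. Now apply Proposition 7 to the empty run. ∎

### 5.3 The bound at a constant level

Suppose that $L$ is feasible for $\mathrm{sa}_C(G)$ and has value at least $\varepsilon n$. We derive a contradiction for a large constant $C$.

The following convention applies throughout. We first draw auxiliary data, such as a walk or a test. We then use $L$ to draw a stable set $S$ on all vertices within bounded distance of these data, where distance is measured between the corresponding sites in $B$. This is an ordinary probability space. By consistency, enlarging the region changes no expectation. Hence $S$ may be held fixed while we average over a bounded neighborhood.

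A quantity is *local* if it depends on $S$ only in such a region. All radii below are independent of $C$, which is chosen last.

**Lemma 12.** *Let each variable be assigned by a local function of $S$ and of independent randomness. Then a uniformly random test is passed with probability less than $\delta$.*

*Proof.* Suppose not. Choose a uniform edge $(w,e)$ of $B$ and independent uniform parties $i_1,\dots,i_s,j_1,\dots,j_s$. By repeated use of Jensen's inequality, all $s^2$ tests $(w,e,i_a,j_{a'})$ are passed with probability at least $\delta^{s^2}$.

Except with probability at most $s^2/(p-1)$, both $T=\{i_1,\dots,i_s\}$ and $T'=\{j_1,\dots,j_s\}$ have size $s$. If in addition all tests are passed, Lemma 4 shows that the inputs of $T$ at $w$ come from a valid tuple $P$. This tuple does not depend on $e$. So the case that $w$ does not own $e$ has probability at most $\kappa$.

On the other hand, $P_e$ is then determined by the variables $(e,i)$ with $i\in T$, which do not depend on $w$. So the case that $w$ owns $e$ has probability at most $1/D$. This contradicts (4). ∎

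It remains to construct an assignment that violates Lemma 12. We first obtain short lists that survive a change of any one time. Below, $g=(g_1,\dots,g_d)$ is a standard Gaussian element of $\mathbb R^{d\times Q}$, and *position $j$* means the pair $(u_j,g_j)$.

**Lemma 13.** *There is a local rule that, given $S$, $g$ and the tests $\omega_{3u_1},\dots,\omega_{3u_d}$, lists at most $M$ labels of these tests, with the following property. Let $\mathcal L(u,g)$ be the set of restrictions of the listed labels to the variables of the walk. For a uniform walk and uniform $u\in\mathcal T$, with probability at least $c/8$ some element of $\mathcal L(u,g)$ stays in $\mathcal L$ under every change of a single position.*

*Proof.* Let $\mathcal Z$ consist of $0$ and of all $z_v$ with $v\in S$ and $\|z_v\|>2\theta$. Essentially as in [19], put
$$\Phi(z)=\tfrac12\bigl(\operatorname{dist}(-z,\mathcal Z)-\operatorname{dist}(z,\mathcal Z)\bigr).$$
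This function is odd and $1$-Lipschitz.

If $v$ shares no block with $z=z(u,f)$, then $\|z\pm z_v\|\ge\|z\|$. Since $0\in\mathcal Z$, it follows that $\Phi(z)$ is local. The same inequality and the stability of $S$ show that $\Phi>\theta$ on $\mathcal Z\setminus\{0\}$.

Let $F(g)=\Phi(z(u,f))$, where $f_{j,\sigma}=\operatorname{erf}(g_{j,\sigma}/\sqrt2)$. These entries are uniform on $[-1,1]$, and rounding them to $\Xi$ changes $F$ by at most $1$. By Lemma 11, the vertices contributing to $\mathcal Z$ have expected density at least $\varepsilon/2$. Therefore
$$\mathbb EF^2\ge(\varepsilon/2)(\theta/2)^2=cd .$$

Moreover, $F$ is odd in $g$, and
$$|F(g+y)-F(g)|\le\max\textstyle\sum|y_{j,\sigma}|,\tag{5}$$
where the maximum is over selections within the $d$ blocks. In particular $\|\nabla_jF\|_1\le1$ for each block $j$, and $\|\nabla F\|_2^2\le d$, almost everywhere.

Let $\rho^2=1-c/2$, and smooth $F$ to
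$$\Psi(g)=\mathbb E_\zeta F\bigl(\rho g+\sqrt{1-\rho^2}\,\zeta\bigr),$$
with $\zeta$ an independent standard Gaussian. Then $\Psi$ also satisfies (5). The Hermite expansion of $F$ has no constant term, and $i\rho^{2i}\ge1-i(1-\rho^2)$ for $i\ge1$. Hence
$$\mathbb E\|\nabla\Psi\|_2^2\ge\mathbb EF^2-(1-\rho^2)\,\mathbb E\|\nabla F\|_2^2\ge cd/2 .$$

List a label if its partial derivative of $\Psi$ has absolute value at least $c/8$. This lists at most $8/c$ labels per block. Call a coordinate *heavy* if this absolute value is at least $c/4$, and let $Y$ be the largest size of a selection of heavy coordinates.

By (5), the heavy partial derivatives have absolute values at most $1$ that sum to at most $Y$. The others contribute at most $cd/4$ to $\|\nabla\Psi\|_2^2$. Thus $\mathbb EY\ge cd/4$. Since $Y\le d$, we have $Y\ge cd/8$ with probability at least $c/8$.

Changing position $i$ changes $F$ by at most $2$, uniformly in the other positions. For any function $H$ with $|H|\le2$, the gradient of its smoothing is
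$$\frac\rho{\sqrt{1-\rho^2}}\,\mathbb E_\zeta\bigl[\zeta\,H\bigl(\rho g+\sqrt{1-\rho^2}\,\zeta\bigr)\bigr],$$
which has squared Euclidean norm at most $8/c$. So the vector $(\nabla_j\Psi)_{j\ne i}$ changes by at most $\sqrt{8/c}$ in Euclidean norm. Consequently, at most $512/c^3$ heavy coordinates outside position $i$ cease to be listed.

If $Y\ge cd/8$, some coordinate of a largest heavy selection therefore stays listed. All labels of this selection have the same restriction to the walk, and this restriction is the required element. ∎

Next we compare lists that use disjoint parts of the walk.

**Lemma 14.** *There are fixed $g,g'$ and fixed times $u,u'$ with $\max u<\min u'$ such that, for a uniform walk,*
$$\Pr\bigl[\mathcal L(u,g)\cap\mathcal L(u',g')\ne\emptyset\bigr]\ge\beta/M .$$

*Proof.* For increasing indices $\mathbf i=(i_1,\dots,i_d)$ in $[N]$ and an assignment $y$ to the variables of the walk, let
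$$\xi_{\mathbf i}(y)=\Pr_g\bigl[y\in\mathcal L((\tau_{i_1},\dots,\tau_{i_d}),g)\bigr].$$
This depends on the walk, $\tau$ and $S$. We use the inner product $\langle\xi,\xi'\rangle=\mathbb E\sum_y\xi(y)\xi'(y)$ and its norm $\|\cdot\|_2$. Note that $\sum_y\xi_{\mathbf i}(y)\le M$. Let $\xi^-$ and $\xi^+$ be the averages of $\xi_{\mathbf i}$ over $I_1\times\dots\times I_d$ and over $I_{d+1}\times\dots\times I_{2d}$, respectively.

Fix the walk, $\tau$, $S$ and $y$, and consider the product space $\prod_{j\le d}(I_j\times\mathbb R^Q)$. Let $C_j$ be the event that $y$ lies in $\mathcal L$ for almost every choice of coordinate $j$. Then $\Pr[C_j]\le\xi^-(y)$. Lemma 13, inequality (2) and Hölder's inequality give
$$\frac c8\le\mathbb E\sum_y\xi^-(y)^{d/(d-1)}\le M\,\|\xi^-\|_2^{2/(d-1)} .$$
Thus $\|\xi^-\|_2^2\ge2\beta$.

We pass from $\xi^-$ to $\xi^+$ by replacing $I_j$ with $I_{d+j}$, for $j=d,d-1,\dots,1$ in turn. Consider one step and fix the other indices. The $2\ell$ possible values of $i_j$ all lie between the same neighboring indices.

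So the inner product of any two of the corresponding vectors, with different indices, is the expectation of one and the same $[0,M]$-valued function of a subsequence of $\tau$ of length $d+1$. By Lemma 3, these inner products differ by at most $M/\ell$. The squared norms are at most $M$. Expanding the square shows that the averages over $I_j$ and $I_{d+j}$ have squared distance at most $4M/\ell$.

It follows that $\|\xi^--\xi^+\|_2\le2d\sqrt{M/\ell}$, and therefore
$$\langle\xi^-,\xi^+\rangle\ge2\beta-2dM/\sqrt\ell\ge\beta .$$
The left side is an average, over choices of $u,u',g,g'$ with $\max u<\min u'$, of the expected size of the intersection in the statement. Fix a choice for which this is at least $\beta$. The claim follows because the intersection has at most $M$ elements. ∎

**Lemma 15.** *Some local randomized assignment passes a uniformly random test with probability at least $\delta$.*

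*Proof.* Take the data of Lemma 14 and put $o=3\max u$. For $a\in[3]$, the step from $\omega_{o+a-1}$ to $\omega_{o+a}$ is a uniform edge of $H_a$. Let $v_a$ be the common value of $\nu_a$ at its ends.

For a possible value $y$ of $v_a$, let $f_y(\omega)$ be the probability, given $S$ and $\omega_{o+a-1}=\omega$, that a label listed for $(u,g)$ assigns $y$ to $v_a$. Define $f'_y(\omega)$ in the same way from $(u',g')$, given $\omega_{o+a}=\omega$. These functions are local, and $\sum_yf_y$ and $\sum_yf'_y$ are at most $M$.

Call $y$ *popular* for a variable if, for some $a$, the average of $f_y$ over the fiber of $\nu_a$ at this variable is at least $\eta$. Each variable has at most $3M/\eta$ popular values.

Given $S$, the labels listed for $(u,g)$ depend only on the walk before the step. Those listed for $(u',g')$ depend only on the walk after it. Apply the Markov property, and then (1) on each fiber. The probability that both lists assign a common unpopular value to $v_a$ is at most
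$$\sum_y\Bigl(\eta\,\mathbb Ef'_y+\delta\sqrt{\mathbb Ef_y^2\,\mathbb Ef_y'^2}\Bigr)\le(\eta+\delta)M\le\frac\beta{6M}.$$
Hence, with probability at least $\beta/(2M)$, a common element of the two lists gives popular values to all of $v_1,v_2,v_3$.

Assign to each variable an independent uniform popular value, or a fixed value if it has none. With probability at least $\frac\beta{2M}(\frac\eta{3M})^3=2\delta$, this assignment agrees on $v_1,v_2,v_3$ with an element of the lists. Such an element passes every test on the walk. So the assignment then satisfies the first condition of $\omega_{o+1}$ and the second condition of $\omega_{o+2}$.

These two tests form a uniform edge of $H_2$. On the fiber of $\nu_2$ at $(w,i)$, the first condition depends only on $j$ and the second only on $e$. Thus the two conditions are independent for a uniform test of the fiber. By (1), a uniform test satisfies both with probability at least $2\delta-\delta$. ∎

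This completes the second main result.

**Theorem 16.** *For all $\varepsilon\in(0,1/2)$ and $r\ge1$ there are constants $\gamma>0$ and $C$ and an infinite family of graphs of bounded degree with the following properties. Every member $G$ of order $n$ satisfies*
$$\min\{z_k(G),\ \mathrm{ls}_k(G),\ \mathrm{las}_{r,k}(G)\}\ge(\tfrac12-\varepsilon)n\qquad\text{for all }k\le\gamma n,$$
*whereas*
$$\alpha(G)\le\mathrm{bd}_C(G)\le\mathrm{sa}_C(G)\le\varepsilon n .$$

*Proof.* The lower bounds follow from Lemma 11 and $z_k\ge\mathrm{las}_{r,k}$. For large $C$, a solution of $\mathrm{sa}_C$ with value at least $\varepsilon n$ would satisfy both Lemma 12 and Lemma 15, which is impossible. ∎

By Observation 1, the constant $1/2$ cannot be increased. For vertex cover, the ESH and the semidefinite Lovász–Schrijver hierarchy have integrality gap $2-O(\varepsilon)$ on these graphs up to level $\gamma n$. A linear program of polynomial size has gap $1+O(\varepsilon)$.

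## 6 Conclusions and open questions

Exactness on large subgraphs does not replace moments of higher order. This remains true for vertex-transitive graphs, after fixing a vertex, and after passing to any fixed Lasserre level. So there is no general bound of the VTESH, even at a small linear level, in terms of the constant levels of the block-diagonal hierarchy. Our theorems do not decide how the two compare on Paley graphs. Our constants are also very large, so the results say nothing about graphs of the size used in computations.

Three questions remain open.

1. Can the third Lasserre level in Theorem 10, for $r=1$, be replaced by the second?
2. Is there a block-diagonal level, independent of $\varepsilon$, that already achieves the separation in Theorem 10?
3. Can the graphs in Theorem 16 be chosen vertex-transitive?
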